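# The price of exactness for Bayesian frequentist bounds with known noise moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian frequentist bounds contain the parameter of a linear model with an exactly prescribed probability, provided each noise component is either fully known or symmetric. Their authors asked whether higher-order moments can be used as well. An extension of a theorem of Hoeffding shows that exact regions cannot use finitely many moments, alone or together with symmetry. We then determine how closely exactness can be approached. The $n$ independent noises are only known to share their first $K$ moments ($K$ even) with the standard Gaussian. The parameter has fixed dimension and a prior density, the design is increasingly informative with leverages $O(1/n)$, and size is evaluated under Gaussian noise. For coverage error $n^{-\tau}$, outside a discrete set of exponents, we characterize all limiting inclusion probabilities of possibly randomized regions. The optimal normalized radius is a staircase in $\tau$. It equals the Gaussian credible radius for $\tau<K-1$, jumps at every multiple of $K-1$, and grows like $2\sqrt{\tau/(K-1)}$. Beyond the first jump, optimal regions converge to unions of concentric shells, and no region that is star-shaped around the estimate shrinks at the parametric rate.

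*Key words:* system identification; uncertainty quantification; sign-perturbed sums; coverage error; lower bounds; moment problems

## 1 Introduction

Suppose that a random vector $\theta^0$ is to be recovered from noisy linear measurements $y=A\theta^0+\nu$. Kernel-based methods use the estimate

$$\hat\theta=\arg\min_\theta\ \|y-A\theta\|^2+(\theta-\mu)^\top\Sigma_\theta^{-1}(\theta-\mu), \tag{1}$$

and one wishes to surround it with a region of known reliability.

Sign-perturbed sums (SPS) [4] give exact regions for a deterministic parameter and symmetric noise. Their size is studied in [15,16]. The Bayesian frequentist bounds (BFB) of Baggio, Carè, Scampicchio and Pillonetto [1] allow a random parameter and a mixture of known and symmetric distributions. Two limitations remain:

BFB-L1 nothing lies between symmetry and complete knowledge of a distribution;

BFB-L2 a noise that may be asymmetric must be known completely.

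The conclusions of [1] propose higher-order moments as a further kind of partial information. Moments added to symmetry would address BFB-L1, and moments replacing symmetry would address BFB-L2.

Statistics offers two relevant lines of work. The first concerns impossibility and goes back to [2]. Hoeffding [8] proved that, for i.i.d. samples from a family defined by finitely many moments, every bounded symmetric unbiased estimator of zero is trivial. Dutz and Zhang [6] showed that a moment hypothesis admits no group-based randomization test. These results concern exact procedures and leave the cost of a small error open.

The second line concerns approximate coverage. Uniform coverage errors are studied in [7] and optimized within a class of Wald-type intervals in [3]. Derumigny, Girard and Guyonvarch [5] obtain valid, asymptotically exact and efficient intervals for linear regression under moment bounds. To our knowledge, the smallest size of an arbitrary region at a prescribed coverage error has not been determined for known moments.

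We first extend Hoeffding's argument to the BFB setting. For symmetric noise, it follows that exactness can cost a factor exponential in the dimension in expected volume. Our main results then describe the trade-off between coverage error and size when Gaussian moments replace symmetry. They hold in fixed dimension and for balanced designs, with size evaluated under Gaussian noise.

For example, take a scalar parameter, four known moments and level 95%. The usual half-width of $1.96$ standard errors is compatible with coverage error $n^{-3}$, up to logarithms. An error $o(n^{-3})$ requires a radius of about $2.80$, and regions attaining that radius asymptotically have a hole around the estimate.

Section 2 sets out the model and Section 3 gives the intuition. Sections 4 and 5 treat exact and nearly exact regions, and Section 6 derives the optimal radius. All proofs are in the Appendix.

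## 2 Problem statement

As in [1], let

$$y=A\theta^0+\nu,\qquad \theta^0=\mu+C\omega, \tag{2}$$

where $A\in\mathbb R^{n\times m}$, $\Sigma_\theta=CC^\top$ is invertible, and the components of $\nu$ and $\omega$ are independent. The known invertible matrix that multiplies $\nu$ in [1] has been absorbed into $y$ and $A$.

A *region* $\Theta(y)\subseteq\mathbb R^m$ may depend on auxiliary random variables independent of $(\nu,\omega)$, as BFB do. Membership is assumed jointly measurable. We fix a level $\alpha\in(0,1)$ and an even integer $K\ge2$. The standard Gaussian density, in any dimension, is $\gamma$. The symbols $\mathbb P_\gamma$ and $\mathbb E_\gamma$ refer to $\nu\sim\mathcal N(0,I)$.

Let $\mathcal M$ be the set of densities on $\mathbb R$ with the same first $K$ moments as $\gamma$. Sections 5 and 6 use the following setting.

**Assumption 1** *The densities of the $\nu_t$ are arbitrary, possibly different, elements of $\mathcal M$. As $n\to\infty$, the quantities $m$, $\mu$, $\Sigma_\theta$ and the law of $\theta^0$ are fixed, and this law has a density. With $R=A^\top A$ and $a_t=R^{-1/2}A(t,:)^\top$, there is a constant $\Lambda$ such that*

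$$\lambda_{\min}(R)\to\infty,\qquad \max_t\|a_t\|^2\le\Lambda/n .$$

Bounded, persistently exciting regressors satisfy the design conditions. Note that $\sum_ta_ta_t^\top=I$.

The *coverage error* of a region is

$$\varepsilon(\Theta)=\sup\big|\mathbb P(\theta^0\in\Theta(y))-\alpha\big|,$$

with the supremum over all admissible noise densities. The *normalized region*, its *radius* and its *profile* are

$$\Theta^*=\{z:\hat\theta-R^{-1/2}z\in\Theta(y)\},\qquad \operatorname{rad}\Theta=\sup_{z\in\Theta^*}\|z\|,\qquad \psi_n(z)=\mathbb P_\gamma(z\in\Theta^*).$$

The empty region has radius zero. A *limit profile* is a weak limit in $L^2(\gamma)$ of a subsequence of $\psi_n$. At least one always exists. For the Gaussian credible ellipsoid, it is the indicator of the ball whose squared radius is the $\alpha$-quantile of $\chi^2_m$.

## 3 Overview of BFB and the role of moments

Two properties of BFB matter here.

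*Fact 1 ([1], Theorem 1):* If every component of $(\nu,\omega)$ has a known law or a symmetric density, BFB with $r-1$ perturbations have coverage exactly $1-1/r$.

*Fact 2 ([1], proof of Theorem 1):* The region is a union of convex sets, each empty or containing $\hat\theta$. It is therefore empty or star-shaped around $\hat\theta$.

The following informal calculation suggests what changes under Assumption 1. Give the noise a small mass $p$ at distance $\sqrt n$. This mass is almost never sampled, yet it uses up $pn^{K/2}$ of the $K$-th moment. The data reveal that shortfall only when it exceeds about $n^{-1/2}$, so $p\approx n^{-(K+1)/2}$ goes unnoticed.

Since the total mean is zero, the visible part of the noise is then displaced by about $n^{-(K-1)/2}$ standard errors. A region with profile $\psi$ has coverage close to $\mathbb E\psi(Z+s)$, where $Z\sim\mathcal N(0,I)$ and $s$ is this unknown displacement. To reduce the error, the function $s\mapsto\mathbb E\psi(Z+s)$ must be flat at zero. Flatness to order $d$, at height $\alpha$, means membership in

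$$\mathcal F_d=\Big\{\psi:\mathbb R^m\to[0,1]\ :\ \int(\psi-\alpha)\,p\,\gamma=0\ \text{ for all polynomials $p$ of degree}\le d\Big\}.$$

Theorem 2 shows that this is the only obstruction.

## 4 Exact bounds with moment information

This section holds for every $n$, $m$ and $A$.

**Theorem 1 (Exact regions ignore moments)** *In model (2), let each component of $(\nu,\omega)$ range over one of the following classes:*

- *a single law;*
- *all symmetric densities;*
- *all densities with the same first $K$ moments, assumed finite, as a given density;*
- *all symmetric densities with the same first $K$ moments, assumed finite, as a given symmetric density.*

*If $\mathbb P(\theta^0\in\Theta(y))=\alpha$ for every admissible choice, then the same equality holds after all moment constraints are removed.*

An exact region designed for symmetry and moments is thus already exact under symmetry alone. The next result measures what is lost.

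**Corollary 1** *Let $K\ge4$ and $\omega\sim\mathcal N(0,I)$, and let the densities of the $\nu_t$ range over the symmetric elements of $\mathcal M$. Put $G=A^\top A+\Sigma_\theta^{-1}$, $h_t=(AG^{-1}A^\top)_{tt}$ and $H=\sum_th_t^2$. The ellipsoid*

$$\mathcal E=\Big\{\theta:(\theta-\hat\theta)^\top G(\theta-\hat\theta)\le m+\sqrt{2m/(1-\alpha)}\Big\}$$

*has coverage at least $\alpha$ for all such noises. Every region with coverage exactly $\alpha$ for all of them satisfies*

$$\mathbb E_\gamma\operatorname{vol}\Theta(y)\ge\frac\alpha2\,e^{H/4-c_\alpha\sqrt m}\operatorname{vol}\mathcal E,\qquad c_\alpha=\frac3{\sqrt\alpha}+\frac1{\sqrt{2-2\alpha}} .$$

For $A=\Sigma_\theta=I$ the factor is $e^{m/16-O(\sqrt m)}$. The bound concerns expected volume, which may be driven by rare data sets.

## 5 Nearly exact bounds

We now let moments replace symmetry and allow a coverage error.

**Theorem 2 (Attainable profiles)** *Let Assumption 1 hold and let $d\ge0$ be an integer.*

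*(i) If $\varepsilon(\Theta_n)=o(n^{-d(K-1)/2})$, then every limit profile of $\Theta_n$ belongs to $\mathcal F_d$.*

*(ii) For every $\psi\in\mathcal F_d$ there are randomized regions whose profiles converge weakly to $\psi$ and which satisfy, for large $n$,*

$$\varepsilon(\Theta_n)\le n^{-(d+1)(K-1)/2}(\log n)^{c},$$

*where $c$ depends only on $K$ and $d$. The same bound holds conditionally on every value of $\theta^0$. If $\psi$ vanishes outside the ball of radius $\rho$, one can also ensure $\operatorname{rad}\Theta_n\le\rho+o_{\mathbb P_\gamma}(1)$.*

Hence $\mathcal F_d$ is exactly the set of limit profiles attainable with error $O(n^{-\tau})$ when $d<2\tau/(K-1)<d+1$. Part (i) only requires coverage averaged over the prior, while part (ii) gives conditional coverage. Trusting the prior therefore does not change the answer.

Call $\psi\in\mathcal F_d$ *regular* if $0<\inf\psi\le\sup\psi<1$ and $\psi=b+f$, with $b$ constant and $f$ smooth and compactly supported. Write $f(z)=\int e^{iu^\top z}\hat f(u)\,du$. Algorithm 1 realizes regular profiles, and the others follow by approximation.

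---

**Algorithm 1** Nearly exact region with regular profile $\psi=b+f$

Set $\ell=\log n$, $T=\sqrt n/\ell^2$, $\Delta=\ell^{K+4}/\sqrt n$ and $\kappa=\int x^K\gamma(x)\,dx$.

Draw $U$ uniformly from $(0,1)$. Independently, put each index $t$ in a set $J$ with probability $1/\ell$.

For $x\in\mathbb R^n$, let $\bar x_t$ be $x_t$ clipped to $[-T,T]$, and compute

$$S=\sum_{t\notin J}a_t\bar x_t,\qquad V=\sum_{t\notin J}a_ta_t^\top\bar x_t^2,\qquad W=\frac\ell n\sum_{t\in J}\big(\kappa-\min(|x_t|,\ell)^K\big),$$

$$\tilde\varphi(x)=b+\int\hat f(u)\,e^{-\|u\|^2/2}\prod_{t\notin J}\big(1+i\,u^\top a_t\bar x_t\big)\,du .$$

Define

$$\varphi(x)=\begin{cases}0&\text{if }\|S\|>\ell^3,\\ \tilde\varphi(x)&\text{if }\|S\|\le\ell^3,\ W\le\Delta,\ (1-2/\ell)I\preceq V\preceq I,\\ \alpha&\text{otherwise.}\end{cases}$$

Return $\Theta(y)=\{\theta:U\le\varphi(y-A\theta)\}$.

---

The product is the one McLeish [11] used to prove central limit theorems. Its expectation depends only on the means of the clipped noises, so no Edgeworth terms arise. The statistic $W$ checks that nearly all of the $K$-th moment is visible in the sample.

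**Remark 1** *Algorithm 1 establishes attainability, and its thresholds are not tuned for moderate $n$. Its coverage guarantee is uniform over $\mathcal M$, but its size guarantee concerns Gaussian noise. When the check fails, the region may be large or empty.*

## 6 Optimal radius and shape

Let $\rho^*(\tau)$ be the infimum of all $\rho$ for which some regions satisfy

$$\varepsilon(\Theta_n)=O(n^{-\tau})\quad\text{and}\quad\mathbb P_\gamma(\operatorname{rad}\Theta_n\le\rho)\to1.$$

Let $\rho_j$ be the infimum of all $\rho$ such that some element of $\mathcal F_{2j}$ vanishes outside the ball of radius $\rho$. This number depends only on $j$, $m$ and $\alpha$.

**Theorem 3 (Staircase)** *The following statements hold for $j=0,1,\dots$*

*(i) The infimum $\rho_j$ is attained by an almost everywhere unique profile. It is the indicator of*

$$E_j=\Big\{z:\|z\|\le\rho_j,\ \prod_{i=1}^j(\|z\|-s_i)>0\Big\}$$

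*for some $0<s_1<\dots<s_j<\rho_j$.*

*(ii) The number $\rho_0^2$ is the $\alpha$-quantile of $\chi_m^2$. Moreover, $\rho_0<\rho_1<\cdots$ and $\rho_j/(2\sqrt j)\to1$.*

*(iii) Under Assumption 1,*

$$\rho^*(\tau)=\rho_j\qquad\text{for}\qquad j(K-1)<\tau<(j+1)(K-1).$$

*For such $\tau$, any regions with error $O(n^{-\tau})$ and radius at most $\rho_j+o_{\mathbb P_\gamma}(1)$ converge to $E_j$: the expected Gaussian measure of the symmetric difference $\Theta_n^*\triangle E_j$ tends to zero.*

For $j\ge1$ these shapes are incompatible with Fact 2. Enlarging a star-shaped region by a constant factor does not help.

**Corollary 2** *Under Assumption 1, suppose that $\Theta_n$ is always empty or star-shaped around $\hat\theta$, and that $\varepsilon(\Theta_n)=o(n^{-(K-1)})$. Then, for every finite $\rho>0$,*

$$\liminf_{n\to\infty}\mathbb P_\gamma(\operatorname{rad}\Theta_n\ge\rho)\ge\alpha .$$

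**Example 1** *Let $m=1$ and $\alpha=0.95$, so that $\rho_0\approx1.96$. Since $(z^2-1)\gamma(z)$ is the derivative of $-z\gamma(z)$, the set $E_1$ is determined by*

$$2\int_{s_1}^{\rho_1}\gamma=0.95,\qquad s_1\gamma(s_1)=\rho_1\gamma(\rho_1).$$

*These are also the equations of the classical unbiased test for a normal variance with one degree of freedom. They give $s_1\approx0.056$ and $\rho_1\approx2.80$. For $K=4$, the usual interval is optimal when $0<\tau<3$. The pair of intervals $s_1<|z|\le\rho_1$ is optimal when $3<\tau<6$.*

## 7 Conclusions

Finitely many moments, alone or with symmetry, cannot be used by an exact BFB region. Under Assumption 1 they do allow the Gaussian credible radius with coverage error $n^{-(K-1)}$, up to logarithms. That exponent is the limit for star-shaped regions of parametric size. Every higher exponent is attainable with shells, at the radius given by Theorem 3.

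We have not determined the radius at the critical exponents themselves. The trade-off for positive coverage error in the high-dimensional symmetric setting of Corollary 1 also remains open.

## 8 Appendix

### 8.1 Proof of Theorem 1

**Lemma 1** *Let $g$ have finite moments $g_k=\int x^kg$, $k=0,\dots,K$, and let $E\subset\mathbb R$ be bounded and of positive measure. There is a unique function with these moments that vanishes outside $E$ and is a polynomial of degree at most $K$ on $E$. It is even if $g$ is even and $E$ is symmetric. For $E=[-T,T]$, call it $L_Tg$. Then*

$$\|L_Tg\|_\infty\le c_K\sum_{k=0}^K|g_k|\,T^{-k-1}.$$

**Proof.** The Gram matrix of the monomials on $E$ is invertible. This gives existence and uniqueness, and uniqueness gives evenness. The bound follows by rescaling to $[-1,1]$. □

**Proof of Theorem 1.** It suffices to remove the constraints one component at a time. Fix the laws of all the other components, and let $F(x)\in[0,1]$ be the coverage when the remaining one equals $x$. Let $p_0$ be its reference density, and let $p$ be any compactly supported density, symmetric if symmetry is imposed.

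Choose $N$ so that $E=\{x:|x|\le N,\ p_0(x)\ge1/N\}$ has positive measure. Given $T\ge1$, let $q$ be the polynomial on $E$ with the same moments as $\mathbf 1_{[-T,T]}$. For small $\delta>0$,

$$p_*=p_0+\delta(\mathbf 1_{[-T,T]}-q)\ \ge\ p_0/2+\delta\mathbf 1_{[-T,T]}$$

is an admissible density.

The function $h=p-p_0-L_T(p-p_0)$ has zero moments of orders $0,\dots,K$. By the displayed inequality, $p_*+sh$ is nonnegative, and hence admissible, for small $s>0$. Exactness at $p_*$ and at $p_*+sh$ gives $\int Fh=0$. Since $p-p_0$ has zero integral, Lemma 1 yields

$$\Big|\int Fp-\alpha\Big|\le\|L_T(p-p_0)\|_1=O(1/T).$$

Let $T\to\infty$. Densities without compact support follow by approximation in $L^1$. □

### 8.2 Proof of Corollary 1

Stack $A$ over $C^{-1}$ to form $\Omega$, and put $\Pi=\Omega G^{-1}\Omega^\top$. This is an orthogonal projection of rank $m$ whose first $n$ diagonal entries are the $h_t$. In particular, $0\le h_t\le1$ and $H\le m$. With $\xi=(\nu,-\omega)$,

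$$Q:=(\theta^0-\hat\theta)^\top G(\theta^0-\hat\theta)=\xi^\top\Pi\xi .$$

The mean and variance of $Q$ depend only on moments up to order four, so they equal $m$ and $2m$. Chebyshev's inequality gives the coverage of $\mathcal E$.

Under Gaussian noise the posterior density is $e^{-Q/2}/v$, where $v=(2\pi)^{m/2}(\det G)^{-1/2}$. Expressing volume through inclusion probabilities, in the spirit of [13], gives

$$\mathbb E_\gamma\operatorname{vol}\Theta=v\,\mathbb E_\gamma\big[\mathbf 1\{\theta^0\in\Theta\}e^{Q/2}\big],\qquad \operatorname{vol}\mathcal E\le v\,e^{m/2+\sqrt{m/(2-2\alpha)}}. \tag{3}$$

Let $\mathbb P'$ correspond to $\nu_t\sim\mathcal N(0,1+h_t)$. By Theorem 1, $\mathbb P'(\theta^0\in\Theta)=\alpha$. Put

$$Y=\frac Q2+\log\frac{d\mathbb P_\gamma}{d\mathbb P'}=\frac Q2+\frac12\sum_t\Big(\log(1+h_t)-\frac{h_t\nu_t^2}{1+h_t}\Big).$$

Under $\mathbb P'$, the first term has mean $(m+H)/2$ and variance at most $2m$. The second has mean at least $-H/4$ and variance $H/2$. Thus $Y$ has variance at most $9m/2$, and

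$$Y\ge m/2+H/4-3\sqrt{m/\alpha}$$

with $\mathbb P'$-probability at least $1-\alpha/2$. This event meets $\{\theta^0\in\Theta\}$ with probability at least $\alpha/2$. The first identity in (3) reads $\mathbb E_\gamma\operatorname{vol}\Theta=v\,\mathbb E'[\mathbf 1\{\theta^0\in\Theta\}e^Y]$, and the claim follows. □

### 8.3 Proof of Theorem 2(i)

Let $\hat\theta_{LS}$ be the least-squares estimate, and put

$$Z=R^{1/2}(\hat\theta_{LS}-\theta^0)=\sum_ta_t\nu_t .$$

Under $\mathbb P_\gamma$, the vector

$$\zeta_n=R^{1/2}(\hat\theta-\hat\theta_{LS})=R^{1/2}(R+\Sigma_\theta^{-1})^{-1}\Sigma_\theta^{-1}(\mu-\hat\theta_{LS})$$

tends to zero in probability. Recentring at $\hat\theta_{LS}$ changes the radius by at most $\|\zeta_n\|$. For integrable $g$, it changes $\int g\psi_n$ by at most $\mathbb E_\gamma\|g(\cdot-\zeta_n)-g\|_1\to0$. We may therefore centre at $\hat\theta_{LS}$ in both parts of the theorem.

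The next lemma uses analyticity of power functions, a classical tool for similar tests [10]. We write $\mathrm{He}_k$ for the monic polynomials orthogonal under $\gamma$.

**Lemma 2** *Suppose that $\varphi_n:\mathbb R^n\to[0,1]$ satisfies $|\mathbb E\varphi_n(\nu)-\alpha|\le\varepsilon_n$ for all admissible noises, where $\varepsilon_n=o(n^{-d(K-1)/2})$. Then $\mathbb E_\gamma[(\varphi_n(\nu)-\alpha)p(Z)]\to0$ for every polynomial $p$ of degree at most $d$.*

**Proof.** Fix a unit vector $v$ and set $c_t=v^\top a_t$. Then $\sum c_t^2=1$ and $\sum|c_t|\le\sqrt n$. Choose $\eta=\eta_n\to0$ so slowly that $\varepsilon_n=o\big((\eta^Kn^{-(K-1)/2})^d\big)$. In this proof, let $T=\sqrt n/\eta$.

*An admissible family.* For complex $w$, define

$$\gamma_w(x)=\gamma(x)e^{wx-w^2/2},\qquad g=T^{-K-2}\mathbf 1_{[-T,T]},\qquad q=L_1g,$$

$$p_w=(\gamma_w-q)+\big(g-L_T(\gamma_w-\gamma)\big). \tag{4}$$

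The moments of $p_w$ of orders $0,\dots,K$ are those of $\gamma$. For $|w|\le1$, the function $\gamma_w-\gamma$ has zero integral and moments $O(|w|)$. Lemma 1 gives

$$\|q\|_\infty=O(1/T),\qquad \int q=2T^{-K-1},\qquad \|L_T(\gamma_w-\gamma)\|_\infty=O(|w|T^{-2}). \tag{5}$$

For large $n$, both brackets in (4) are therefore nonnegative when $w$ is real and $|w|$ is at most a small constant times $T^{-K}$. Consequently all the $p_{c_ts}$ belong to $\mathcal M$ for real $s$ with

$$|s|\le\sigma_n:=c\sqrt n\,T^{-K}=c\,\eta^Kn^{-(K-1)/2},$$

where $c>0$ depends only on $K$ and $\Lambda$.

*Comparison with a Gaussian shift.* We claim that, uniformly over complex $|s|\le2$,

$$\Big\|\bigotimes_tp_{c_ts}-\bigotimes_t\gamma_{c_ts}\Big\|_1=O(\sqrt\eta). \tag{6}$$

In $L^2(1/\gamma)$, direct calculation and (5) give

$$\langle\gamma_w,\gamma_w\rangle=e^{|w|^2},\qquad \langle\gamma_w,q\rangle=O(T^{-3}+|w|/T),\qquad \langle q,q\rangle=O(T^{-2}).$$

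Every inner product among $\gamma_w$ and $\gamma_w-q$ thus equals $e^{|w|^2}(1+O(T^{-2}+|w|/T))$. Take $w=c_ts$ and multiply over $t$. Every inner product among the two resulting tensor products equals $e^{|s|^2}(1+O(\eta))$. Their squared distance is $O(\eta)$, so their $L^1$ distance is $O(\sqrt\eta)$ by Cauchy–Schwarz.

The same estimates show that $\|\gamma_w-q\|_1\le\exp(O(|w|^2+T^{-2}))$. The $L^1$ norms of the second brackets in (4) sum over $t$ to $O(nT^{-3}+\sqrt n/T)=O(\eta)$. Adding these brackets one factor at a time therefore changes the tensor product by $O(\eta)$. This proves (6).

*Flatness.* Consider the entire functions

$$F(s)=\int\varphi_n\bigotimes_tp_{c_ts}-\alpha,\qquad F_0(s)=\mathbb E_\gamma\big[(\varphi_n-\alpha)e^{sv^\top Z-s^2/2}\big].$$

On $|s|\le2$ we have $|F_0|\le e^2$, and $F-F_0=O(\sqrt\eta)$ by (6). Admissibility gives $|F|\le\varepsilon_n$ on $[-\sigma_n,\sigma_n]$. By Cauchy's estimates, the Taylor polynomial of $F$ of degree $d$ is $O(\varepsilon_n+\sigma_n^{d+1})$ on that interval. Rescaling to $[-1,1]$ and using equivalence of norms on polynomials of degree at most $d$, we obtain

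$$F^{(k)}(0)=O\big((\varepsilon_n+\sigma_n^{d+1})\sigma_n^{-k}\big)=o(1),\qquad k\le d.$$

Cauchy's estimates for $F-F_0$ now give

$$\mathbb E_\gamma\big[(\varphi_n-\alpha)\mathrm{He}_k(v^\top Z)\big]=F_0^{(k)}(0)\to0,\qquad k\le d.$$

As $v$ and $k\le d$ vary, the functions $\mathrm{He}_k(v^\top z)$ span all polynomials of degree at most $d$. □

**Proof of Theorem 2(i).** Apply Lemma 2 to $\varphi_n(x)=\mathbb P(\theta^0\in\Theta_n(A\theta^0+x))$. Under Gaussian noise, $\nu=AR^{-1/2}Z+\nu^\perp$ with $Z$ and $\nu^\perp$ independent. For fixed $z$, put

$$k_z(\vartheta)=\mathbb P_\gamma\big(\vartheta-R^{-1/2}z\in\Theta_n(A\vartheta+\nu^\perp)\big)\in[0,1].$$

Then

$$\mathbb E_\gamma[\varphi_n\mid Z=z]=\mathbb E\,k_z(\theta^0+R^{-1/2}z),\qquad \psi_n(z)=\mathbb E_\gamma\,k_z(\theta^0+R^{-1/2}Z).$$

Translations are continuous in $L^1$ and $R^{-1/2}\to0$. The laws of both arguments therefore converge in total variation to that of $\theta^0$, so the two quantities differ by $o(1)$ for each $z$. Dominated convergence and Lemma 2 give $\int(\psi_n-\alpha)p\gamma\to0$ whenever $\deg p\le d$. □

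### 8.4 Proof of Theorem 2(ii)

First let $\psi$ be regular, and use Algorithm 1 with $n$ large. Call a quantity *negligible* if it is $O(e^{-c\ell^2})$ for some $c>0$, uniformly over the admissible noises.

*Step 1: approximation.* The function $\tilde\varphi$ is real because $\hat f(-u)=\overline{\hat f(u)}$. Suppose that $(1-2/\ell)I\preceq V\preceq I$, and put $w_t=u^\top a_t\bar x_t$ for $t\notin J$. Then

$$\Big|\prod(1+iw_t)\Big|\le e^{u^\top Vu/2}\le e^{\|u\|^2/2},\qquad \max|w_t|\le\sqrt\Lambda\,\|u\|/\ell^2 .$$

Use $\log(1+iw)=iw+w^2/2+O(|w|^3)$. For each $u$, it shows that $e^{-\|u\|^2/2}\prod(1+iw_t)-e^{iu^\top S}$ tends to zero, uniformly over such $x$ and $J$. By dominated convergence,

$$|\tilde\varphi(x)-\psi(S)|\le\delta_n \tag{7}$$

for a deterministic sequence $\delta_n\to0$. Regularity gives $0\le\varphi\le1$. Hence the coverage equals $\mathbb E\varphi(\nu)$ for every value of $\theta^0$.

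*Step 2: coverage.* Evaluate all statistics at $x=\nu$. Since $|\mathbb E\bar\nu_t|\le1/T$, we have $\|\mathbb ES\|\le\sqrt\Lambda\,\ell^2$. Each coordinate of $S$ is a sum of independent terms bounded by $\sqrt\Lambda/\ell^2$, with total variance at most one. By Bernstein's inequality, $\mathbb P(\|S\|>\ell^3)$ is negligible.

Let $D_t=\mathbb E(|\nu_t|^K-\ell^K)_+$ and $D=n^{-1}\sum_tD_t$. Because $\mathbb E\nu_t^K=\kappa$, we have $\mathbb EW=D$. Also, $W$ is an average of $n$ independent terms bounded by $\ell^{K+1}$. By Hoeffding's inequality, $\mathbb P(|W-D|>\Delta/4)$ is negligible.

If $D>2\Delta$, then $\varphi=\alpha$ outside an event of negligible probability, and the coverage error is negligible.

Suppose instead that $D\le2\Delta$. As $T\ge2\ell$, we have $\mathbb E[|\nu_t|^K\mathbf 1\{|\nu_t|>T\}]\le2D_t$. Hence

$$|\mathbb E\bar\nu_t|\le2D_tT^{1-K},\qquad 0\le1-\mathbb E\bar\nu_t^2\le2D_t. \tag{8}$$

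It follows that $\|\mathbb EV-(1-1/\ell)I\|\le4\Lambda\Delta=o(1/\ell)$. Each entry of $V$ is a sum of independent terms bounded by $\Lambda/\ell^4$, with total variance at most $m\Lambda/\ell^4$. Bernstein's inequality shows that

$$\|V-(1-1/\ell)I\|\le1/(2\ell) \tag{9}$$

fails with negligible probability.

Thus $\varphi-\alpha=\mathbf 1\{W\le\Delta\}(\tilde\varphi-\alpha)$ outside an event of negligible probability. Independence gives

$$\mathbb E\Big[\Big|\prod_{t\notin J}(1+iu^\top a_t\bar\nu_t)\Big|^2\ \Big|\ J\Big]\le\prod_t\big(1+(u^\top a_t)^2\big)\le e^{\|u\|^2}.$$

By Minkowski's inequality, $\mathbb E\tilde\varphi^2\le(b+\|\hat f\|_1)^2$. The exceptional event therefore contributes a negligible amount, by Cauchy–Schwarz.

Given $J$, the variables $W$ and $\tilde\varphi$ are independent. It remains to bound the distance from $\alpha$ of

$$\mathbb E[\tilde\varphi\mid J]=b+\int\hat f(u)e^{-\|u\|^2/2}\prod_{t\notin J}\big(1+iu^\top a_t\,\mathbb E\bar\nu_t\big)\,du. \tag{10}$$

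For every $s\in\mathbb R^m$,

$$\int\psi(z)\gamma(z-s)\,dz=b+\int\hat f(u)e^{-\|u\|^2/2}e^{iu^\top s}\,du .$$

Since $\psi\in\mathcal F_d$, the left side equals $\alpha$ at $s=0$, and its derivatives of orders $1,\dots,d$ vanish there. Expand the product in (10) as a polynomial in $u$. The constant term, together with $b$, contributes $\alpha$, and the terms of degrees $1,\dots,d$ contribute zero. The homogeneous term of degree $k$ has modulus at most $(\beta\|u\|)^k/k!$, where by (8)

$$\beta:=\sum_t\|a_t\|\,|\mathbb E\bar\nu_t|\le4\sqrt{\Lambda n}\,\Delta\,T^{1-K}=4\sqrt\Lambda\,\ell^{3K+2}n^{-(K-1)/2}.$$

The terms with $k>d$ contribute $O(\beta^{d+1})$, uniformly in $J$. In both cases, therefore,

$$|\mathbb E\varphi(\nu)-\alpha|=O\big(\ell^{(3K+2)(d+1)}n^{-(d+1)(K-1)/2}\big). \tag{11}$$

*Step 3: shape under Gaussian noise.* The candidate $\theta=\hat\theta_{LS}-R^{-1/2}z$ has residuals $x_t=\nu_t+a_t^\top(z-Z)$. For Gaussian noise $D$ is negligible. With probability tending to one, we have $\max|\nu_t|\le\ell$ and $\|Z\|\le\ell$, and both $W\le\Delta/2$ and (9) hold at $x=\nu$. Work on this event.

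If $\|z\|\le4\ell^3$, then $|x_t-\nu_t|=O(\ell^3/\sqrt n)$ and no residual is clipped at $T$. Passing from $\nu$ to $x$ changes $W$ by $O(\ell^{K+3}/\sqrt n)=o(\Delta)$ and $V$ by $O(\ell^4/\sqrt n)=o(1/\ell)$. The conditions on $W$ and $V$ in Algorithm 1 thus hold simultaneously for all these $z$. For the same $z$,

$$S=Mz+e_n,\qquad M=\sum_{t\notin J}a_ta_t^\top,\qquad e_n=(I-M)Z-\sum_{t\in J}a_t\nu_t .$$

Here $M\to I$ and $e_n\to0$ in probability, because $\operatorname{tr}(I-M)$ and $\|\sum_{t\in J}a_t\nu_t\|^2$ both have mean $m/\ell$.

For a unit vector $v$, the quantity $v^\top S$ is nondecreasing along the ray $z=\lambda v$, since clipping is monotone. With probability tending to one, it exceeds $\ell^3$ at $\lambda=4\ell^3$ for every $v$. Then $\varphi=0$ for all $\|z\|\ge4\ell^3$.

By (7), the profiles converge pointwise to $\psi$. Suppose also that $f$ is supported in the ball of radius $\rho$. On the preceding events, $U>2b$ implies that every included $z$ satisfies $\|Mz+e_n\|\le\rho$. Hence

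$$\limsup_n\mathbb P_\gamma(\operatorname{rad}\Theta_n>\rho')\le2b\qquad\text{for every }\rho'>\rho. \tag{12}$$

*Step 4: general profiles.* Let $\psi\in\mathcal F_d$ vanish outside the ball of radius $\rho\in(0,\infty]$. Fix a nonzero smooth function $\chi\ge0$ with compact support in that ball.

Given $\delta>0$, choose a smooth $g$ with compact support in the ball such that $0\le g\le1$ and $\|g-\psi\|_{L^2(\gamma)}\le\delta$. The Gram matrix of the monomials of degree at most $d$ under $\chi\gamma$ is invertible. So there is a polynomial $p$ with $\|\chi p\|_\infty=O(\delta)$ such that $g+\chi p$ has the same Gaussian moments as $\psi$ up to degree $d$. For $\eta\in(0,1)$ and sufficiently small $\delta\le\eta$,

$$\psi^\eta=\eta\alpha+(1-\eta)(g+\chi p)$$

is regular with $b=\eta\alpha$. It tends to $\psi$ in $L^2(\gamma)$ as $\eta\to0$.

Apply Steps 1–3 to $\psi^\eta$, and let $\eta=\eta_n\to0$ slowly. The weak topology is metrizable on bounded subsets of $L^2(\gamma)$, so a diagonal choice makes the profiles converge to $\psi$. The same choice can keep the constant in (11) below $\log n$. By (12), it can also ensure $\mathbb P_\gamma(\operatorname{rad}\Theta_n>\rho+\eta_n)\le3\eta_n$. □

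### 8.5 Proof of Theorem 3

*Upper bound on $\rho_j$.* We prove a restricted-range inequality of the type in [12]. Fix $\eta>0$, and put $N=2j+m-1$ and $\rho^2=2(1+\eta)N$. For a polynomial $p$ of degree at most $2j$ and a unit vector $v$, the function

$$F(x)=x^{m-1}p(xv)e^{-x^2/2},\qquad x\in\mathbb R,$$

lies in the span of the orthonormal Hermite functions $\phi_0,\dots,\phi_N$. Mehler's formula states that, for $\lambda>0$,

$$\sum_{k\ge0}e^{-2\lambda k}\phi_k(x)^2=\big(\pi(1-e^{-4\lambda})\big)^{-1/2}e^{-x^2\tanh\lambda}.$$

By Cauchy–Schwarz,

$$|F(x)|\le\big(\pi(1-e^{-4\lambda})\big)^{-1/4}\,e^{\lambda N-(x^2/2)\tanh\lambda}\,\|F\|_2 .$$

Taking $\lambda=1/N$ and using $\|F\|_2^2\le\|F\|_\infty\|F\|_1$ gives $\|F\|_2=O(N^{1/4})\|F\|_1$. Taking instead a fixed $\lambda$ with $(1+\eta)\tanh\lambda>\lambda$ gives $\int_{|x|>\rho}|F|=O(e^{-cN})\|F\|_2$ for some $c>0$. Combine these bounds and integrate over $v$. As $j\to\infty$, uniformly in $p$,

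$$\int_{\|z\|>\rho}|p|\gamma\le o(1)\int_{\|z\|\le\rho}|p|\gamma .$$

For large $j$, the functional $p\mapsto\alpha\int_{\|z\|>\rho}p\gamma$ thus has norm at most $\min(\alpha,1-\alpha)$ with respect to the $L^1(\gamma)$ norm on the ball. By Hahn–Banach, it is represented by a function $g$ on the ball with $|g|\le\min(\alpha,1-\alpha)$. Then $(\alpha+g)\mathbf 1\{\|z\|\le\rho\}\in\mathcal F_{2j}$. Hence $\limsup\rho_j/(2\sqrt j)\le1$. Since $\rho_j$ is nondecreasing, every $\rho_j$ is finite.

*Lower bound on $\rho_j$.* Let $x_j$ be the largest zero of $\mathrm{He}_j$. It satisfies $x_j/(2\sqrt j)\to1$ [14, Section 6.32]. The polynomial $p(z)=\mathrm{He}_j(z_1)^2/(z_1-x_j)$ has degree $2j-1$, and its Gaussian mean is zero by orthogonality. It is negative almost everywhere on $\{z_1<x_j\}$. An element of $\mathcal F_{2j}$ satisfies $\int\psi p\gamma=0$ and $\int\psi\gamma>0$, so it cannot be supported in that half-space. Thus $\rho_j\ge x_j$.

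*Shape.* We use the supporting-hyperplane argument for Markov's moment problem [9]. Weak compactness shows that $\rho_j$ is attained, and $\rho_j>0$ because $\alpha>0$.

The spherical average of a polynomial of degree at most $2j+1$ is a polynomial of degree at most $j$ in $\|z\|^2$. Consequently, a radial $\psi$ with values in $[0,1]$ belongs to $\mathcal F_{2j+1}$ as soon as

$$\int(\psi-\alpha)\|z\|^{2i}\gamma=0,\qquad i=0,\dots,j.$$

Let $\mathcal C(\rho)$ be the set of vectors $(\int\psi\|z\|^{2i}\gamma)_{i=0}^j$, where $0\le\psi\le1$ is supported in the ball of radius $\rho$. This set is compact and convex, and spherical averaging of $\psi$ preserves its vector. For $\rho<\rho_j$, it therefore does not contain $(\alpha\int\|z\|^{2i}\gamma)_{i=0}^j$.

Separate this point from $\mathcal C(\rho)$ by a unit normal, and let $\rho\uparrow\rho_j$ along a sequence on which the normals converge. We obtain a nonzero polynomial $P$ of degree at most $j$ with

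$$\alpha\int P(\|z\|^2)\gamma\ \ge\ \int_{\|z\|\le\rho_j}P(\|z\|^2)_+\,\gamma .$$

For any minimizer $\psi$, the left side equals $\int\psi P(\|z\|^2)\gamma$. This forces

$$\psi=\mathbf 1\{\|z\|\le\rho_j,\ P(\|z\|^2)>0\}\quad\text{almost everywhere}.$$

The minimizer is thus unique and radial, and it belongs to $\mathcal F_{2j+1}$.

As a function of $\|z\|^2>0$, the difference $\psi-\alpha$ has $k\le j+1$ sign changes: at most $j$ inside the ball and one at its boundary. It is not orthogonal to the polynomial of degree $k$ in $\|z\|^2$ whose roots are these points. Hence $k=j+1$, which proves (i).

The same polynomial shows that $\psi\notin\mathcal F_{2j+2}$. By uniqueness, $\rho_{j+1}>\rho_j$. For $j=0$, the minimizer is the ball of Gaussian measure $\alpha$. This completes (ii).

*Optimal radius.* Let $j(K-1)<\tau<(j+1)(K-1)$. Suppose that the error is $O(n^{-\tau})$ and $\mathbb P_\gamma(\operatorname{rad}\Theta_n\le\rho)\to1$. Every limit profile vanishes outside the ball of radius $\rho$, and belongs to $\mathcal F_{2j}$ by Theorem 2(i). Thus $\rho\ge\rho_j$. Conversely, Theorem 2(ii) with $d=2j+1$ and $\psi=\mathbf 1_{E_j}$ gives $\rho^*(\tau)\le\rho_j$.

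If the radius is at most $\rho_j+o_{\mathbb P_\gamma}(1)$, uniqueness forces $\psi_n\to\mathbf 1_{E_j}$ weakly. The expected Gaussian measure of $\Theta_n^*\triangle E_j$ is then

$$\int_{E_j}(1-\psi_n)\gamma+\int_{E_j^c}\psi_n\gamma\ \longrightarrow\ 0 .$$

This proves (iii). □

### 8.6 Proof of Corollary 2

Let $\bar\psi_n(\rho)$ be the average of $\psi_n$ over the sphere of radius $\rho$. It is nonincreasing in $\rho$ because the regions are star-shaped. By Helly's theorem, every subsequence has a further subsequence converging pointwise to a nonincreasing function $\bar\psi$.

Theorem 2(i) with $d=2$ gives, for $Z\sim\mathcal N(0,I)$,

$$\mathbb E\bar\psi(\|Z\|)=\alpha,\qquad \operatorname{Cov}\big(\bar\psi(\|Z\|),\|Z\|^2\big)=0 .$$

The covariance would be strictly negative if $\bar\psi$ were not constant on $(0,\infty)$. Hence $\bar\psi_n(\rho)\to\alpha$ for every $\rho>0$. Since $\mathbb P_\gamma(\operatorname{rad}\Theta_n\ge\rho)\ge\bar\psi_n(\rho)$, the claim follows. □
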